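# Limits of Dropout Regularization for Gaussian Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian restricted Boltzmann machines (RBMs) model real-valued data and serve as the bottom layer of deep belief networks (DBNs). We determine which distributions they can fit under the Dropout or DropConnect likelihood when the dropping rate is fixed and the number of hidden nodes is unlimited. The answer is the Gaussian distributions and no others. Under partial Dropout/DropConnect, the attainable distributions are exactly those given by the protected part of the network together with a full covariance matrix. We also find the cost of that covariance matrix. With $I$ hidden nodes, the optimal Dropout risk on correlated Gaussian data is asymptotic to $C/(\log I\log\log I)$, where $C$ is an explicit multiple of a squared Wasserstein distance. Finally, we show that a second hidden layer fits Gaussian mixtures that no single layer can.

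## 1 Introduction

A Gaussian RBM couples real visible nodes to binary hidden nodes. Each hidden node multiplies a Gaussian density by one factor, and these factors produce both correlation and multimodality. Dropout (Srivastava et al. 2014) and DropConnect (Wan et al. 2013) regularize the model by averaging its log-likelihood over random deletions of nodes or weights.

Wang and Klabjan (2017) introduced *partial* Dropout/DropConnect, in which some nodes or weights are protected from deletion. They prove consistency for binary RBMs when the retaining probability tends to one, and argue that more nodes or layers keep improving the regularized likelihood. Their experiments, which include Gaussian RBMs, keep the retaining probability fixed. This raises a question. *At a fixed rate, what can additional unprotected nodes achieve, and how much of the network must be protected?*

For feedforward networks, enough redundancy compensates for any fixed rate. For Gaussian RBMs it does not. Our contributions are the following: (1) we characterize the distributions attainable with a given protection budget, and show that all the unprotected nodes together contribute one covariance matrix; (2) we find the rate at which they do so, with the exact constant for Dropout; (3) we show that adding a layer removes an obstruction that adding nodes cannot. No bound on the weights is assumed, and the visible variances may be learned.

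Section 2 discusses earlier work and Section 3 defines the models. Section 4 states the main results, and Section 5 treats DBNs and the pseudo-likelihood. Section 6 works out two examples and Section 7 concludes. All proofs are in the supplementary material after the references.

## 2 Related Works

Wager, Wang, and Liang (2013) interpret Dropout as an adaptive quadratic penalty. Cavazza et al. (2018) observe that in matrix factorization this penalty can be made arbitrarily small by widening the model. The closest results to ours concern feedforward networks. Foong et al. (2020) and Manita et al. (2022) prove that universal approximation survives Dropout. Yao (2026) shows that randomly thinned ReLU networks approximate Sobolev functions to accuracy $\epsilon$ with size polynomial in $1/\epsilon$.

These constructions replicate a subnetwork and scale down its output weights. An RBM does not allow this, because its log-density is a softplus network whose output weights all equal one (Martens et al. 2013). The approximation power of Gaussian RBMs and DBNs without masks is studied by Krause et al. (2013), Gu, Yang, and Zhou (2022), and Sieber and Gehringer (2023). To our knowledge, the attainable class and the approximation rate under masks have not been determined before.

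Three older ideas lie behind our proofs. Sums of individually negligible terms have a restricted set of limits, as in the theory of infinitely divisible laws (Gnedenko and Kolmogorov 1954). Many copies of a binary node can imitate a continuous one (Teh and Hinton 2001). A rare Bernoulli variable of mean $\beta$ has a sub-Gaussian variance proxy of order $1/\log(1/\beta)$ (Kearns and Saul 1998), which is the source of our factor $\log\log I$.

## 3 Gaussian RBM Regularization

Let $v\in\mathbb R^J$ be the visible vector and let there be $I$ hidden nodes. The parameters are $\vartheta=(\Lambda,b,c,W)$, where $\Lambda$ is a positive diagonal precision matrix and $W$ has rows $w_i$. We say that the variances are *learned* if $\Lambda$ is free, and *fixed* otherwise. Write $\phi(t)=\log(1+e^t)$ and $\sigma=\phi'$. Given masks $m_i\in\{0,1\}^J$, the visible density is
$$
P_m(v)\propto\exp\Big(-\tfrac12v^T\Lambda v+b^Tv+\sum_{i=1}^I\phi\big(c_i+(m_i\star w_i)^Tv\big)\Big),\tag{1}
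$$
where $\star$ is the element-wise product.

### Model Averaging Regularization

Fix a retaining probability $0<p<1$. In DropConnect, the entries $m_{ij}$ are i.i.d. $Ber(p)$. In Dropout, each row $m_i$ is independently all ones with probability $p$ and all zeros otherwise. A zero row contributes a constant to (1), so this is the same as deleting the node.

### Hybrid Regularization

Fix a budget $K\ge0$. Partial Dropout protects at most $K$ nodes, and partial DropConnect protects at most $K$ weights. Protected mask entries equal one, and the others are drawn as above. The case $K=0$ gives the ordinary methods. We hold $K$ fixed as $I$ grows in order to isolate the effect of the unprotected nodes.

### Population Risk

For a data distribution $P$, the population form of the training objective is, up to the entropy of $P$,
$$
R(\vartheta)=E_m\,KL(P\,\|\,P_m).\tag{2}
$$
Let $R_I(P)$ be the infimum of (2) over the parameters and the protected set, and let $R_\infty(P)=\inf_IR_I(P)$. A lower bound on $R_\infty$ applies to every width, training algorithm, sample size and protection rule.

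## 4 Theoretical Results

Consider the densities
$$
P(v)\propto\exp\Big(-\tfrac12v^TAv+b^Tv+\sum_k\phi(c_k+w_k^Tv)\Big),\tag{3}
$$
where the sum is finite and $A$ is any positive definite matrix. Let $\mathcal G_K$ consist of those with at most $K$ terms in the sum. Let $\mathcal G_K'$ consist of those whose vectors $w_k$ have at most $K$ nonzero entries in total. Both $\mathcal G_0$ and $\mathcal G_0'$ are the nondegenerate Gaussians.

*Proposition 1.* Let $P$ be any distribution on $\mathbb R^J$, and let the variances be learned. (a) For partial Dropout, $R_\infty(P)=0$ if and only if $P\in\mathcal G_K$. (b) For partial DropConnect, $R_\infty(P)=0$ if and only if $P\in\mathcal G_K'$. In particular, for ordinary Dropout and DropConnect, $R_\infty(P)=0$ if and only if $P$ is a nondegenerate Gaussian. $\square$

Informally, a node can be deleted harmlessly only if its weights are tiny or it is almost always off. In both cases its fourth derivative is nonnegative up to a negligible error. A log-density with nonnegative fourth derivatives along all lines is integrable only if it is quadratic.

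Part (b) says that the limits of partial DropConnect are pruned networks with a full covariance matrix. It also gives the exact budget needed for consistency.

*Corollary 1.* Suppose $P$ comes from a Gaussian RBM whose weight matrix has $K_0$ nonzero rows and $K_1$ nonzero entries. Then $R_\infty(P)=0$ if and only if $K\ge K_0$ for partial Dropout, and if and only if $K\ge K_1$ for partial DropConnect. $\square$

Thus no number of unprotected nodes can replace one protected node. We next ask how many are needed for the covariance matrix. Let $P$ be Gaussian with covariance $\Sigma\succ0$, and put
$$
\kappa=\min_{\Lambda\succeq\Sigma^{-1}}\ \sum_{j=1}^J\big(\sqrt{\lambda_j}-1\big)^2,\tag{4}
$$
where $\lambda_1,\dots,\lambda_J$ are the eigenvalues of $\Sigma\Lambda$. For learned variances, the minimum is over diagonal $\Lambda$, and $\kappa>0$ unless $\Sigma$ is diagonal. For fixed variances we assume $\Lambda\succeq\Sigma^{-1}$ and use that $\Lambda$. When $\Lambda$ is the identity, $\kappa$ is the squared 2-Wasserstein distance between $N(0,\Sigma)$ and the standard Gaussian.

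*Proposition 2.* Let $K=0$ and let $P$ be as above. (a) For Dropout, with fixed or learned variances,
$$
\lim_{I\to\infty}R_I(P)\,\log I\,\log\log I=2(1-p)\,\kappa.\tag{5}
$$
(b) For DropConnect with learned variances and non-diagonal $\Sigma$, $R_I(P)=\Theta\big(1/(\log I\log\log I)\big)$. (c) Without masks, $R_I(P)=O(I^{-2})$. $\square$

Hence, when $\kappa>0$, the smallest width at which Dropout reaches risk $\epsilon$ is
$$
\exp\Big(\frac{2(1-p)\kappa+o(1)}{\epsilon\log(1/\epsilon)}\Big),
$$
whereas $O(\epsilon^{-1/2})$ nodes suffice without masks.

The rate has the following heuristic explanation. Nodes that are on with probability $\beta$ can supply curvature $s$ to the log-density while adding mask noise of order $s\beta$. Far from the data, however, nodes with weights of similar size all switch on together. They create a spurious mode unless $s\lesssim\beta\log(1/\beta)$. The curvature must therefore be spread over about $1/(\beta\log(1/\beta))$ geometric scales of weight, and $I$ nodes can fill only about $\log I$ scales.

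## 5 Extension to Other Settings

### Deep Belief Networks

Consider the two-layer Dropout DBN
$$
P_{m,m^*}(v)=\sum_hP_{m^*}(h)\,N\big(v;\ b+W^T(m\star h),\ \Lambda^{-1}\big).\tag{6}
$$
Here $m$ masks the first hidden layer $h$, and $P_{m^*}$ is a binary RBM on $h$ whose own hidden nodes are masked by $m^*$. All mask entries are i.i.d. $Ber(p)$. The bottom layer is now directed, so its weights can be scaled down, and the replication argument of Foong et al. (2020) and Manita et al. (2022) becomes available.

*Proposition 3.* If $P$ is a finite mixture of Gaussians with a common diagonal covariance, then the infimum of $E\,KL(P\|P_{m,m^*})$ over all networks (6) is zero. $\square$

### Pseudo-likelihood

Wang and Klabjan prefer the pseudo-likelihood as a measure of fit. Under this criterion the obstruction grows linearly with the dimension.

*Corollary 2.* Let $K=0$, and let $P$ have i.i.d. coordinates with a non-Gaussian density $P_1$. For Dropout and DropConnect, at every width and every parameter value,
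$$
\sum_{j=1}^JE_mE_P\,KL\big(P_1\,\|\,P_m(\cdot\mid v_{-j})\big)\ge J\,R_\infty(P_1)>0.\qquad\square
$$

## 6 Examples

### Two Clusters

Let $P$ be a mixture of two distinct univariate Gaussians with the same variance. A plain RBM represents it with one hidden node. Under Dropout, the risk stays above a positive constant at all widths. Protecting one node removes this floor, and so does adding one layer.

### Two Correlated Coordinates

Let $P$ be bivariate Gaussian with unit variances and correlation $0.8$, and let the variances be learned. For diagonal $\Lambda$, the ratio $(\operatorname{tr}\Sigma\Lambda)^2/\det\Sigma\Lambda$ is smallest when $\Lambda$ is a multiple of the identity. So the two eigenvalues in (4) have ratio at least $9$. They equal $9$ and $1$ when $\Lambda=\operatorname{diag}(5,5)$, which gives $\kappa=4$. At $p=1/2$, Dropout therefore has $R_I\sim4/(\log I\log\log I)$.

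## 7 Conclusion

At a fixed dropping rate, the unprotected nodes of a Gaussian RBM can supply only a covariance matrix in the limit of zero risk, and they do so at a logarithmic rate. Any non-Gaussian structure must be protected or placed in a higher layer.

These statements concern the objective (2) with $J$ and $p$ fixed. They do not address the weight-scaled network used at test time or the classification accuracy of its features. The positive floor in Proposition 1 comes from a compactness argument, and we have not computed its size. The exact constant for DropConnect also remains open.

## References

Cavazza, J.; Morerio, P.; Haeffele, B.; Lane, C.; Murino, V.; and Vidal, R. 2018. Dropout as a low-rank regularizer for matrix factorization. *AISTATS*.

Foong, A.; Burt, D.; Li, Y.; and Turner, R. 2020. On the expressiveness of approximate inference in Bayesian neural networks. *NeurIPS*.

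Gnedenko, B., and Kolmogorov, A. 1954. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley.

Gu, L.; Yang, L.; and Zhou, F. 2022. Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks. *Neural Networks* 153.

Kearns, M., and Saul, L. 1998. Large deviation methods for approximate probabilistic inference. *UAI*.

Krause, O.; Fischer, A.; Glasmachers, T.; and Igel, C. 2013. Approximation properties of DBNs with binary hidden units and real-valued visible units. *ICML*.

Le Roux, N., and Bengio, Y. 2008. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation* 20.

Manita, O.; Peletier, M.; Portegies, J.; Sanders, J.; and Senen-Cerda, A. 2022. Universal approximation in dropout neural networks. *JMLR* 23.

Martens, J.; Chattopadhyay, A.; Pitassi, T.; and Zemel, R. 2013. On the representational efficiency of restricted Boltzmann machines. *NIPS*.

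Sieber, J., and Gehringer, J. 2023. Quantitative universal approximation bounds for deep belief networks. *ICML*.

Srivastava, N.; Hinton, G.; Krizhevsky, A.; Sutskever, I.; and Salakhutdinov, R. 2014. Dropout: A simple way to prevent neural networks from overfitting. *JMLR* 15.

Teh, Y. W., and Hinton, G. 2001. Rate-coded restricted Boltzmann machines for face recognition. *NIPS 13*.

Wager, S.; Wang, S.; and Liang, P. 2013. Dropout training as adaptive regularization. *NIPS*.

Wan, L.; Zeiler, M.; Zhang, S.; LeCun, Y.; and Fergus, R. 2013. Regularization of neural networks using DropConnect. *ICML*.

Wang, B., and Klabjan, D. 2017. Regularization for unsupervised deep neural nets. *AAAI*. arXiv:1608.04426.

Yao, J.-H. 2026. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

## Supplementary Material

### A. Preliminaries

Constants $C$ do not depend on the width or on the position in a sequence, and the sequence index is often suppressed.

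Call a row *free* if it has no protected weight. A free row is entirely erased with probability $\delta$, where $\delta=1-p$ for Dropout and $\delta=(1-p)^J$ for DropConnect. A *state* $\iota=(i,\mu)$ is a free row together with a nonzero mask pattern of positive probability $p_\iota$. Note that $p_\iota\ge p_*$ for some $p_*=p_*(p,J)>0$. Put $c_\iota=c_i$, $w_\iota=\mu\star w_i$ and $g_\iota(v)=\phi(c_\iota+w_\iota^Tv)$. Up to a constant, the free rows contribute $\sum_\iota 1\{m_i=\mu\}g_\iota$ to $\log P_m$.

We have $|\phi''|,|\phi'''|\le\sigma$ and $\phi''''=\phi''(1-6\phi'')$. Thus $\phi''''$ is bounded, and it is nonnegative on $(-\infty,-2]$. It follows that $\phi''''\ge-C\sigma^4$, so for unit vectors $e,e'$,
$$
\partial_e^2\partial_{e'}^2g_\iota\ge-C|\nabla g_\iota|^4.\tag{7}
$$

For $H=\log(P_m/P)$, Pinsker's inequality gives $E_PH_+\le E_P(e^H-1)_+\le\sqrt{KL/2}$, where $KL=KL(P\|P_m)$. Hence
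$$
E_P|H|\le KL+\sqrt{2KL}.\tag{8}
$$

With $\beta=\phi''(c)\le1/4$, direct multiplication gives
$$
\phi(c+s)+\phi(c-s)-2\phi(c)=\psi_\beta(s):=\log\big(1+2\beta(\cosh s-1)\big).
$$
For $s\ge0$ and $L=\log(1/\beta)$, this yields
$$
\max\{\beta s^2(1-\beta s^2),\ s-L\}\le\psi_\beta(s)\le\phi(s-L),\tag{9}
$$
and also $\psi_\beta(s)\le\beta s^2(1+s^2)$ for $s\le1$.

If some risk is finite, then $P$ has a density. In that case let $\mathcal D$ be the interior of the convex hull of its support. The boundary of a convex set is Lebesgue null, so $P(\mathcal D)=1$.

*Lemma 1.* Suppose $R(\vartheta_n)\to0$ and the masks of the non-free rows are deterministic. Along a subsequence, $\sum_\iota|\nabla g_\iota|^2\to0$ locally uniformly on $\mathcal D$.

*Proof.* Take independent masks $m,m'$ and independent samples $v,v'$ from $P$. For each free row let
$$
Y_i=\phi(c_i+(m_i\star w_i)^Tv)-\phi(c_i+(m_i\star w_i)^Tv'),
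$$
and define $Y_i'$ in the same way from $m'$. The sum $\sum_i(Y_i-Y_i')$ is a signed sum of four log-ratios of the form $H$, so it tends to zero in $L^1$ by (8). Given $v,v'$, its terms are independent and symmetric. Khintchine's inequality therefore gives $E\|Y-Y'\|_2\to0$.

If $m'$ erases row $i$, then $Y_i'=0$. Keep only these coordinates, and apply Jensen's inequality over $m'$ and then over $m$:
$$
E\|Y-Y'\|_2\ge\delta E\|Y\|_2\ge\delta p_*E\,\Gamma(v,v'),\qquad\Gamma(v,v')^2=\sum_\iota(g_\iota(v)-g_\iota(v'))^2.
$$
Along a subsequence, $\Gamma\to0$ almost surely. By Fubini's theorem and the triangle inequality, $\Gamma\to0$ on all pairs from some set $S$ with $P(S)=1$.

The set $S$ is dense in the support. So any compact subset of $\mathcal D$ has an $r$-neighborhood inside a polytope with vertices $v_a\in S$. Each $g_\iota$ is a monotone function of a linear form, so its extremes on the polytope occur at vertices. By convexity, its gradient on the compact set is at most its oscillation divided by $r$. Hence $\sum_\iota|\nabla g_\iota|^2\le r^{-2}\sum_{a,a'}\Gamma(v_a,v_{a'})^2\to0$ there. $\square$

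*Lemma 2.* Let $(v_n)$ be bounded and let $r>0$. Let $G_n=\sum g$ be finite sums of functions $g(v)=\phi(c+w^Tv)$ such that $\sup_{|v-v_n|\le r}\sum|\nabla g|^2\to0$. If $T_n$ is the cubic Taylor polynomial of $G_n$ at $v_n$, then $G_n\ge T_n-o(1)$ uniformly on compact sets.

*Proof.* Fix $\rho$ and let $|u-v_n|\le\rho$. For one term $g$, let $t_0=c+w^Tv_n$ and $t_1=c+w^Tu$. We bound its Taylor remainder at $u$ in three cases.

If $t_0\ge-3$, then $|w|\le C|\nabla g(v_n)|$, so the remainder is at least $-C\rho^4|\nabla g(v_n)|^4$.

If $t_0<-3$ and $t_1\le-2$, then $\phi''''\ge0$ between $t_0$ and $t_1$, so the remainder is nonnegative.

Finally, let $t_0<-3$ and $t_1>-2$. Let $\eta=o(1)$ bound all the gradients on the ball of radius $r$. If $|w|\le1$, then $\sigma(t_0)|w|^k\le\eta$ for $k=1,2,3$. If $|w|>1$, evaluating at $v_n+rw/|w|$ gives $\sigma(t_0+r|w|)\le\eta$. Then $\sigma(t_0)\le2\eta e^{-r|w|}$, and so $\sigma(t_0)|w|^k\le C\eta$. The Taylor polynomial of $g$ at $u$ is thus at most $\phi(-3)+o(1)$, uniformly over the terms. Since $g(u)>\phi(-2)$, the remainder is positive for large $n$.

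Summing over the terms proves the lemma. $\square$

### B. Necessity in Proposition 1

Suppose $R(\vartheta_n)\to0$. At most $K$ rows are not free. For partial DropConnect, condition on all unprotected weights in these rows being dropped. This event has probability at least $(1-p)^{KJ}$ and is independent of the free rows, so the conditional risk also tends to zero. These rows now have at most $K$ nonzero weights in total.

In both cases Lemma 1 applies. Choose one mask for each $n$ so that the resulting densities satisfy $KL(P\|Q_n)\to0$. Along a subsequence, $Q_n\to P$ in $L^1$ and almost everywhere. Write
$$
\log Q_n=U_n+\Phi_n.
$$
Here $\Phi_n\ge0$ is the sum of the softplus terms of the non-free rows, and $U_n$ is a quadratic polynomial plus the active $g_\iota$.

Expanding the product $e^{\Phi_n}$ writes $Q_n$ as a sum of at most $2^K$ positive functions, one of which has integral at least $2^{-K}$. The identity $\phi(t)=t+\phi(-t)$ lets us change the signs of non-free rows so that this function is $e^{U_n}$. Thus
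$$
e^{U_n}\le Q_n,\qquad\int e^{U_n}\ge2^{-K}.
$$

**Step 1: a point of bounded value and curvature.** Choose a compact convex set $\mathcal C\subset\mathcal D$ with $P(\mathcal C)$ close to one, and then a large constant $L$. For large $n$, the integral of $e^{U_n}$ is small over each of three sets:

- the complement of $\mathcal C$, since $Q_n\to P$ in $L^1$;
- the set $\{U_n>L\}$, since it has volume at most $e^{-L}$ and the $Q_n$ are uniformly integrable;
- the set $\mathcal C\cap\{U_n<-L\}$, where the integral is at most $e^{-L}\operatorname{vol}(\mathcal C)$.

Hence $S_n=\{v\in\mathcal C:|U_n(v)|\le L\}$ has volume at least $2^{-K-1}e^{-L}$.

Let $d$ be the diameter of $\mathcal C$, and let $f(t)$ be the restriction of $U_n$ to a chord of $\mathcal C$ parallel to the $j$-th axis, parametrized by length from one endpoint. By (7) and Lemma 1, $f''+t^2/2$ is convex for large $n$. So for any $M>0$, the set $\{f''<-M-d^2/2\}$ lies in an interval on which $f''<-M$.

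Within that interval, $\{|f|\le L\}$ has length at most $6\sqrt{L/M}$. Indeed, a set of length $3\eta$ contains three points at mutual distance at least $\eta$. Their second divided difference is at most $-M/2$ and has absolute value at most $2L/\eta^2$.

By Fubini's theorem, the part of $S_n$ where some $\partial_j^2U_n<-M-d^2/2$ has volume at most $6Jd^{J-1}\sqrt{L/M}$. Taking $M$ large, we find $v_n\in\mathcal C$ with
$$
|U_n(v_n)|\le L,\qquad\partial_j^2U_n(v_n)\ge-C\quad(j=1,\dots,J).
$$

**Step 2: the data have full support.** Let $T_n(z)$ be the cubic Taylor polynomial of $U_n(v_n+z)$ at $z=0$. By Lemma 2, the integral of $e^{T_n}$ over any fixed ball is at most $1+o(1)$.

We claim that the coefficients of $T_n$ are bounded. Otherwise a subsequence of $T_n/\|T_n\|$ converges to a nonzero polynomial $T$ of degree at most three. The integral bound forces $T\le0$ everywhere. Step 1 gives $T(0)=0$ and $\partial_j^2T(0)\ge0$. So $T$ is a negative semidefinite quadratic form with nonnegative diagonal, which means $T=0$. This is a contradiction.

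By Lemma 2 again, $U_n$ is bounded below on every compact subset of $\mathbb R^J$, uniformly in large $n$. Since $e^{U_n}\le Q_n\to P$, the density $P$ is positive almost everywhere. Hence $\mathcal D=\mathbb R^J$.

**Step 3: the protected terms converge.** The functions $\log Q_n$ are locally bounded below and $\int Q_n=1$, so they are bounded in $L^2_{loc}$. They therefore converge to $\log P$ in $L^1_{loc}$.

Each term of $\Phi_n=\log Q_n-U_n$ is nonnegative, convex and bounded in $L^1_{loc}$, hence locally uniformly bounded. Since $t\le\phi(t)$, its parameters satisfy $c_k+\rho|w_k|\le C_\rho$ for every $\rho$. Along a subsequence, either $(c_k,w_k)$ converges or $c_k\to-\infty$. In the second case $c_k+\rho|w_k|\le(c_k+C_{2\rho})/2\to-\infty$, and the term vanishes locally uniformly.

So $\Phi_n\to\Phi$ locally uniformly, where $\Phi$ is a sum of at most $K$ softplus terms. For partial DropConnect, $\Phi$ has at most $K$ nonzero weights.

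**Step 4: the remainder is quadratic.** Now $U_n\to U=\log P-\Phi$ in $L^1_{loc}$, and $\int e^U\le1$. By (7) and Lemma 1, $\partial_e^4U\ge0$ in the sense of distributions for every direction $e$.

Let $\tilde U$ be a mollification of $U$. Jensen's inequality gives $\int e^{\tilde U}\le1$. Since $\partial_e^4\tilde U\ge0$, the function $\tilde U$ lies above its cubic Taylor polynomial at each point. A nonzero cubic form is positive on an open cone, which would make the integral infinite. So all third derivatives of $\tilde U$ vanish.

Thus $U$ is a quadratic polynomial, and integrability makes its Hessian negative definite. This is the form (3). $\square$

### C. Sufficiency in Proposition 1 and the Upper Bounds in Proposition 2

We first build a one-dimensional family of nodes spread over many scales. Write $\ell=\log X$.

*Lemma 3.* Fix $0<y<1$ and $\tau>1$. For every large integer $X$ there is a list of at most $2X^2e^{2X+2\sqrt X}$ pairs $(c_i,a_i)$, with $|a_i|\le1$, that has the following property. Fix $0<q\le1$, let $\chi_i$ be i.i.d. $Ber(q)$, and put $\zeta=\sum_i\chi_ia_i\sigma(c_i)$. Then
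$$
E\zeta^2\le q(1-q)\,\frac{(2\tau+o(1))(1-\sqrt y)^2}{X\ell}.\tag{10}
$$
Outside an event of probability at most $e^{-10X}$, we have $|\zeta|\le\ell^{-1/4}$ and
$$
\sum_i\chi_i\big[\phi(c_i+a_it)-\phi(c_i)\big]=\zeta t+\frac q2t^2\big(1-y+\varepsilon(t)\big).\tag{11}
$$
Here $-1\le\varepsilon(t)\le y/\tau+o(1)$ uniformly in $t\in\mathbb R$, and $|\varepsilon(t)|\le X^{-10}$ for $|t|\le X^2$.

*Proof.* Let $y_k=(\sqrt y+(1-\sqrt y)k/X^2)^2$ for $0\le k\le X^2$. For $k\ge1$ put
$$
s_k=y_k-y_{k-1},\quad\beta_k=\frac{\tau Xs_k}{2\ell y_k},\quad a_k=e^{-\sqrt X-k/X},\quad n_k=\Big\lfloor\frac{s_k}{2\beta_ka_k^2}\Big\rfloor.
$$
Then $s_k\asymp X^{-2}$, $\beta_k\asymp1/(X\ell)$ and $e^{\sqrt X}\le n_k\le e^{2X+2\sqrt X}$. Choose $c_k<0$ with $\phi''(c_k)=\beta_k$. The list consists of $n_k$ copies of each of $(c_k,a_k)$ and $(c_k,-a_k)$.

By symmetry $E\zeta=0$. Since $\sigma(c_k)\sim\beta_k$ and $s_k\le2\sqrt{y_k}(1-\sqrt y)/X^2$,
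$$
\sum_ia_i^2\sigma(c_i)^2\le(1+o(1))\sum_ks_k\beta_k\le\frac{(2\tau+o(1))(1-\sqrt y)^2}{X\ell}.
$$
This proves (10).

When all $\chi_i=1$, the left side of (11) is $G(t)=\sum_kn_k\psi_{\beta_k}(a_kt)$. For $|t|\le X^2$, the bounds on $\psi_\beta$ give $G(t)=\frac{t^2}2(1-y+O(e^{-\sqrt X}))$. For general $t\ne0$, put $z_k=a_k|t|$, and let $k_0$ be the number of indices with $z_k>1$. Then
$$
\frac{2G(t)}{t^2}\le\sum_ks_k\frac{\psi_{\beta_k}(z_k)}{\beta_kz_k^2}.
$$
The terms with $k>k_0$ sum to at most $\sum_{k>k_0}s_k(1+z_k^2)=1-y_{k_0}+O(1/X)$.

For $k\le k_0$ we have $s_k/\beta_k\le2\ell y_{k_0}/(\tau X)$. Let $L=\min_k\log(1/\beta_k)$, so that $L\sim\ell$. The $z_k$ are geometric with ratio $e^{1/X}$, so by (9) these terms sum to at most
$$
\frac{2\ell y_{k_0}}{\tau X}\,e^{2/X}X\int_1^\infty\frac{\phi(z-L)}{z^3}\,dz=(1+o(1))\frac{y_{k_0}}\tau.
$$
The integral is $1/(2L)+O(L^{-3})$ because $0\le\phi(x)-x_+\le e^{-|x|}$. As $y_{k_0}\ge y$, we obtain $2G(t)/t^2\le1-y+y/\tau+o(1)$ uniformly in $t$.

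Now let $r_i(t)=\phi(c_i+a_it)-\phi(c_i)-a_i\sigma(c_i)t$. Then $r_i\ge0$ and $\sum r_i=G$, and the left side of (11) equals $\zeta t+\sum\chi_ir_i(t)$. By Hoeffding's inequality, $|\zeta|>\ell^{-1/4}$ has probability at most $2e^{-X\sqrt\ell/C}$. By the same inequality, except with probability $4X^2\exp(-2q^2e^{\sqrt X/2})$, each of the $2X^2$ groups retains a fraction $q(1\pm e^{-\sqrt X/4})$ of its members. On that event, $\sum\chi_ir_i$ lies between $(1\pm e^{-\sqrt X/4})qG$ for all $t$, which proves (11). $\square$

Let $P$ have the form (3). Give the network the same $b$, and place the softplus terms of $P$ on protected nodes or weights. We add at most $J$ lists from Lemma 3 as free rows. For a given width $I$, take $X$ as large as possible and pad with zero rows, so that $X\sim\frac12\log I$.

**Dropout.** Take any admissible $\Lambda\succeq A$. Dropout commutes with linear changes of variables, so we may use coordinates in which $\Lambda$ is the identity and $A=\operatorname{diag}(y_j)$ with $0<y_j\le1$. For each $j$ with $y_j<1$, use a list with $y=y_j$, $q=p$ and $t=v_j/\sqrt p$.

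**DropConnect.** Let $\Lambda$ be $\lambda$ times the identity. Define $M_{jj}=(\lambda-A_{jj})/p$ and $M_{jk}=-A_{jk}/p^2$ for $j\ne k$. For large $\lambda$, $M$ is positive semidefinite, say $M=\sum_{l\le J}z_lz_l^T$. If $p_\mu$ is the probability of the pattern $\mu$, then
$$
\sum_{l,\mu}p_\mu(\mu\star z_l)(\mu\star z_l)^T=\Lambda-A.
$$
For each $l$, use a list with $y=1/2$ and weight vectors $\sqrt2a_iz_l$. Apply Lemma 3 to each nonzero pattern $\mu$, with $\chi_i=1\{m_i=\mu\}$, $q=p_\mu$ and $t=\sqrt2(\mu\star z_l)^Tv$.

**The risk.** In both cases $P_m\propto Pe^H$, where $H$ is the contribution of the free rows minus $\frac12v^T(\Lambda-A)v$, normalized by $H(0)=0$. Thus
$$
KL(P\|P_m)=\log E_Pe^H-E_PH.\tag{12}
$$
Outside an event of probability $Ce^{-10X}$, (11) gives $H(v)=\bar\zeta^Tv+\mathcal E(v)$. Here $\bar\zeta=o(1)$ is a fixed linear combination of the variables $\zeta$, and for some fixed $\gamma<1$,
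$$
|\mathcal E(v)|\le CX^{-8}\ \text{ for }|v|\le X,\qquad-C|v|^2\le\mathcal E(v)\le\tfrac\gamma2v^TAv\ \text{ for all }v.
$$
For Dropout this holds for any $\tau>1$. For DropConnect we have $\mathcal E(v)\le(\frac1{2\tau}+o(1))v^T(\Lambda-A)v$, so it holds for large $\tau$.

Since $\log P=-\frac12v^TAv+O(1+|v|)$, the region $|v|>X$ contributes $O(e^{-X^2/C})$ to both expectations in (12). Therefore
$$
KL(P\|P_m)\le\log E_Pe^{\bar\zeta^T(v-E_Pv)}+O(X^{-8}).
$$
On the exceptional event, $-CI|v|-C|v|^2\le H\le CI|v|$, so (12) is $O(I^2)$. Its contribution to the risk is $e^{-(6+o(1))X}$. Hence the risk tends to zero, which completes Proposition 1.

If $P$ is Gaussian, the logarithm above equals $\frac12\bar\zeta^T\Sigma\bar\zeta$. By (10), the risk is $O(1/(X\ell))$, which is the upper bound in Proposition 2(b). For Dropout, $\lambda_j=1/y_j$, and (10) bounds the risk by
$$
\frac{(\tau+o(1))(1-p)}{X\ell}\sum_j(\sqrt{\lambda_j}-1)^2.
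$$
Choose the minimizing $\Lambda$ in (4) and let $\tau\downarrow1$. This gives the upper bound in (5).

For Proposition 2(c), use the Dropout coordinates. Give coordinate $j$ an even number $n$ of nodes with zero bias and weights $\pm2\sqrt{(1-y_j)/n}$, half of each sign. They contribute $n\log\cosh(v_j\sqrt{(1-y_j)/n})$. Then $-C|v|^4/n\le H\le0$, and (12) is at most $\frac12E_PH^2=O(n^{-2})$. $\square$

### D. The Lower Bounds in Proposition 2

*Lemma 4.* Let $I\to\infty$ along a sequence. For each $I$, take at most $I$ triples with $p_*\le p_i\le1$, $0<\beta_i\le1/4$ and $a_i>0$. Suppose that for some $y\in[0,1]$ and some positive $\nu\to0$,
$$
\sum p_i\beta_ia_i^2\to1-y,\qquad N:=\sum p_i\beta_i^2a_i^2\le\nu,
$$
$$
\sum p_i\psi_{\beta_i}(a_it)\le t^2+\nu^{-1/4}\quad\text{for all }t.\tag{13}
$$
Then $\liminf N\log I\log\log I\ge4(1-\sqrt y)^2$.

*Proof.* Put $X=\frac12\log I+\log\log I$, $\ell=\log X$ and $u=\nu^{-1/4}$. For each index put
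$$
s_i=p_i\beta_ia_i^2,\qquad L_i=\log(1/\beta_i),\qquad t_i=L_i/a_i.
$$

We first discard two sets of indices. If $t_i<u$, then $\psi_{\beta_i}(2ua_i)\ge ua_i$ by (9). So (13) at $t=2u$ gives $\sum p_ia_i\le5u$ over these indices. Since $\beta_ia_i\le\sqrt{\nu/p_*}$, their total $\sum s_i$ is $O(\nu^{1/4})$. If $t_i>ue^X$, then $s_i\le\beta_iL_i^2e^{-2X}\le e^{-2X}$, so these indices have total at most $Ie^{-2X}\to0$. The remaining indices have $t_i=ue^{Xx_i}$ with $x_i\in[0,1]$, and their total tends to $1-y$.

Fix $\alpha>0$ and let $\Omega(x)=\alpha-2\alpha/(2+\alpha x)$. Then
$$
\Omega(0)=0,\qquad\Omega(1)=\frac{\alpha^2}{2+\alpha},\qquad\Omega+\sqrt{2\Omega'}=\alpha.
$$
Divide (13) by $t^2$, set $t=ue^{Xx}$, and integrate against $\Omega'(x)\,dx$ over $[0,1+X^{-1/2}]$. The right side gives at most $\Omega(1)+o(1)$. Then add $X\ell N=\sum s_iX\ell\beta_i$ to both sides. We claim that each remaining index contributes at least $(\alpha-o(1))s_i$ to the left side, uniformly.

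If $\beta_i\ge\alpha/(X\ell)$, the added term suffices. Otherwise, (9) shows that the interval $[0,x_i]$ contributes at least $(1-\beta_iL_i^2)s_i\Omega(x_i)$, and $\beta_iL_i^2=o(1)$. The interval $[x_i,x_i+X^{-1/2}]$ contributes at least
$$
(1-o(1))\frac{p_i\Omega'(x_i)}X\int_{t_i}^{t_ie^{\sqrt X}}\frac{a_it-L_i}{t^3}\,dt=(1-o(1))\,s_i\,\frac{\Omega'(x_i)}{2X\beta_iL_i}.
$$
The contribution of the index is thus at least
$$
(1-o(1))\,s_i\Big[\Omega(x_i)+\frac{\Omega'(x_i)}{2X\beta_iL_i}+X\ell\beta_i\Big].
$$
If $\beta_i<1/(X\ell^3)$, then $X\beta_iL_i=o(1)$ and the bracket tends to infinity. Otherwise $L_i\le(1+o(1))\ell$. By the arithmetic-geometric mean inequality, the last two terms in the bracket then sum to at least $(1-o(1))\sqrt{2\Omega'(x_i)}$. This proves the claim.

We conclude that $\liminf X\ell N\ge\alpha(1-y)-\alpha^2/(2+\alpha)$. The supremum of the right side over $\alpha>0$ is $2(1-\sqrt y)^2$, and $X\ell\sim\frac12\log I\log\log I$. $\square$

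We now prove that $\liminf R_I\log I\log\log I\ge2\delta\kappa$, which gives both lower bounds. Take widths $I\to\infty$ and parameters for which $R\log I\log\log I$ converges to the lower limit. This limit is finite by Section C. Pass to the subsequence of Lemma 1.

After listing the states, make an affine change of variables so that $P$ is the standard Gaussian. The precision matrix, still written $\Lambda$, now has eigenvalues $\lambda_1\ge\dots\ge\lambda_J$ as in (4), with orthonormal eigenvectors $e_j$. Put $\beta_\iota=\phi''(c_\iota)$ in the new coordinates.

**Step 1: mask noise.** We show that
$$
R\ge(1-o(1))\frac\delta2\sum_\iota p_\iota\beta_\iota^2|w_\iota|^2.\tag{14}
$$
Fix $\rho$, and let $\bar v=v1\{|v|\le\rho\}$ and $\gamma_\iota=E_P[\bar v\,g_\iota]$. Let $\omega=(P-P_\rho)_+$, where $P_\rho$ is the value of the density on the sphere of radius $\rho$. Since $\nabla\omega=-\bar vP$, integration by parts gives $\gamma_\iota=\int\omega\nabla g_\iota$.

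By Lemma 1, $V=\sum p_\iota|\gamma_\iota|^2\to0$. The function $\omega$ is even, and $\sigma(c+s)+\sigma(c-s)\ge2\min\{\sigma(c),1/2\}\ge2\phi''(c)$. Hence
$$
|\gamma_\iota|\ge\beta_\iota|w_\iota|\int\omega.
$$

Assume $V>0$, as otherwise (14) is trivial. Let $\xi=\sum_\iota(1\{m_i=\mu\}-p_\iota)\gamma_\iota$. Rows are independent and each is erased with probability $\delta$, so Cauchy–Schwarz gives $E|\xi|^2\ge\delta V$. Also $E|\xi|^4\le CV^2$, since $|\gamma_\iota|^2\le V/p_*$. The truncation $\xi'=\xi1\{|\xi|\le V^{1/4}\}$ therefore satisfies $E|\xi'|^2\ge(1-o(1))\delta V$.

Put $\eta=(\xi'-E\xi')^T\bar v$, which tends to zero uniformly, and $H=\log(P_m/P)$. Convex duality gives
$$
e^H-1-H\ge\eta H-\big[(1+\eta)\log(1+\eta)-\eta\big]\ge\eta H-(\tfrac12+o(1))\eta^2.
$$
Take expectations over $m$ and $v$. The left side gives $R$. The vector $E_P[\bar vH]$ equals $\xi$ plus a vector that does not depend on $m$, so $E[\eta H]=E|\xi'|^2$. Also $E\eta^2\le E|\xi'|^2$. Hence $R\ge(\frac12-o(1))\delta V$. Since $\int\omega\to1$ as $\rho\to\infty$, (14) follows.

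**Step 2: curvature at the origin.** Let $f=E_m\log P_m$. It equals $-\frac12v^T\Lambda v+\sum p_\iota g_\iota$ plus an affine function. By (8), $f\to\log P$ in $L^1_{loc}$.

Fix a unit vector $e$. By (7) and Lemma 1, $\partial_e^2f+o(1)|v|^2$ is convex on the unit ball, and it converges to $-1$ in the sense of distributions. A convex function lies below its symmetric mollifications, so the convergence holds in $L^1_{loc}$. For convex functions this implies locally uniform convergence.

By polarization, the Hessian of $f-\log P$ tends to zero uniformly near the origin. It follows that $f(0)$ is bounded and that
$$
\sum_\iota p_\iota\beta_\iota(w_\iota^Te_j)^2=\lambda_j-1+o(1).\tag{15}
$$

**Step 3: no distant mode.** Each $P_m$ is a mixture of Gaussians with precision $\Lambda$, so $f\le\frac12\log\det(\Lambda/2\pi)$ everywhere. Put $a_{\iota j}=|w_\iota^Te_j|/\sqrt{\lambda_j}$. Evaluating $f(u)+f(-u)-2f(0)$ at $u=te_j/\sqrt{\lambda_j}$ gives
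$$
\sum_\iota p_\iota\psi_{\beta_\iota}(a_{\iota j}t)\le t^2+C+J\log\lambda_1.\tag{16}
$$

**Step 4: conclusion.** Let $N_j=\sum p_\iota\beta_\iota^2a_{\iota j}^2$. Then (14) reads
$$
R\ge(1-o(1))\frac\delta2\sum_j\lambda_jN_j.
$$
There are at most $2^JI$ states, and this factor does not affect the conclusion of Lemma 4. States with $a_{\iota j}=0$ are omitted when the lemma is applied.

Suppose $\lambda_1\to\infty$ along a subsequence. By (15) and (16), Lemma 4 applies for $j=1$ with $y=0$ and $\nu=1/\lambda_1$. It gives $R\log I\log\log I\to\infty$, a contradiction.

So we may assume that $\Lambda$ converges. By (15), its limiting eigenvalues satisfy $\lambda_j\ge1$, so the limit is admissible in (4). Apply Lemma 4 to each $j$, with $y=1/\lambda_j$ and $\nu=\max\{N_j,1/I\}$. We obtain
$$
\liminf R\log I\log\log I\ge\frac\delta2\sum_j4\lambda_j(1-\lambda_j^{-1/2})^2\ge2\delta\kappa.\qquad\square
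$$

### E. The Remaining Statements

*Proof of Corollary 1.* By Proposition 1, it suffices to show that the nonzero vectors $w_k$ in (3) are determined by $P$, up to order and sign.

Given two representations, restrict them to a line $v=tz$. Choose $z$ so that every nonzero row has $a=w^Tz\ne0$, and so that two rows have the same $|a|$ only if they agree up to sign. The two entire functions $\prod_k(1+e^{c_k+a_kt})$ differ by a zero-free factor, so they have the same zeros.

The zeros of one factor are $(-c_k+\pi i(2n+1))/a_k$ for $n\in\mathbb Z$. A zero nearest the real axis therefore determines the largest $|a_k|$ and the corresponding ratio $c_k/a_k$. Both products contain this factor, up to the sign change $(c_k,a_k)\mapsto(-c_k,-a_k)$, which multiplies it by a zero-free function. Cancel it and continue by induction. $\square$

*Proof of Corollary 2.* Fix $v_{-j}$, and for DropConnect also fix the masks outside column $j$. Then $P_m(\cdot\mid v_{-j})$ is a one-dimensional Dropout RBM with shifted hidden biases. Its risk is at least $R_\infty(P_1)$, which is positive by Proposition 1. Average, and sum over $j$. $\square$

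*Proof of Proposition 3.* Write $P=\sum_k\alpha_kN(u_k,\Lambda^{-1})$ with $\alpha_k>0$, and take $b=0$. Give component $k$ a block of $n$ first-layer nodes, each with weight vector $u_k/(pn)$. Let $z_k$ be the indicator vector of that block. The log-sum inequality gives
$$
E\,KL(P\|P_{m,m^*})\le\sum_k\alpha_kE\log\frac{\alpha_k}{P_{m^*}(z_k)}+\frac{1-p}{2pn}\sum_k\alpha_ku_k^T\Lambda u_k.
$$
Fix $n$ so that the second term is small.

For the top RBM we adapt the point-mass construction of Le Roux and Bengio (2008). Use zero visible biases, and put $B_k=B+\log\alpha_k>0$ for a large constant $B$. For each $k$, take $r$ hidden nodes with input $\log(B_k/(pr))-S\|h-z_k\|_1$, which is affine on the cube.

As $r\to\infty$, the sum of the retained softplus terms stays bounded and converges in probability to $\sum_kB_ke^{-S\|h-z_k\|_1}$. Letting $S\to\infty$ and then $B\to\infty$ makes the probability of each $z_k$ tend to $\alpha_k$. The first term therefore tends to zero. $\square$
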